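# Simultaneously Consistent Bayes Factors for Analysis of Variance Models with a Diverging Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one prior per model can make all the Bayes factors in an analysis of variance (ANOVA) consistent at once. In two-way layouts with many levels and bounded replication, any mixture of $g$-priors that estimates the error variance consistently and rejects absent interactions must miss an explicit region of real interactions. We then prove a general result: for any $J$ dominated statistical models, there are priors under which every Bayes factor in favor of the true model matches the evidence of a prescribed test, up to a factor that is bounded in probability in terms of $J$ alone. We apply it to a fixed number of normal linear models with unknown variance, an arbitrary design and at least one residual degree of freedom. The resulting Bayes factors are simultaneously consistent at any prescribed separations at which uniformly consistent pairwise tests exist. For nested pairs this condition is also necessary, and we give its exact order. These priors are defined by a variational problem. When the variance is known, we also construct an explicit prior.

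**Keywords:** ANOVA models, Bayes factor, consistency, e-variable, growing number of parameters, Zellner's $g$-prior.

## 1 Introduction

An analysis of variance rarely ends with a single test. Even a two-way layout has five standard models, and the question of interest, such as the presence of an interaction, usually compares two models that both contain effects. We consider observations

$$\mathbf Y\sim N_n(\boldsymbol\mu,\sigma^2\mathbf I_n)$$

and competing models $\boldsymbol\mu\in M_j$, $j=1,\dots,J$, where each $M_j$ is a linear space. A Bayesian analysis gives each model one prior, and hence one marginal likelihood $m_j$. All comparisons are then made through the Bayes factors $\mathrm{BF}[M_j:M_i]=m_j/m_i$.

The usual priors are mixtures of $g$-priors (Zellner and Siow, 1980; Liang et al., 2008). When the model dimension $k$ is proportional to $n$, standard objective Bayes factors fail to detect effects in an *inconsistency region* (Moreno et al., 2010; Maruyama, 2012; Moreno et al., 2025). Berger et al. (2003) showed that this can be avoided in a one-way layout with known variance. Wang (2017) treated multi-way layouts with unknown variance, and removed the region by scaling the hyper-prior on $g$ by $r=n/k$. His theorem for this hyper-$g/r$ prior concerns the comparison of one model with the intercept-only model.

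For comparisons between two non-null models, Maruyama (2012) and Wang and Maruyama (2016) found inconsistency regions for the beta-prime prior that grow with the effects the two models share. This is related to the conditional Lindley paradox of Som et al. (2016). Block $g$-priors address that paradox, but the guarantees available for them concern fixed dimension, and those on the paradox assume orthogonality (Som et al., 2014; Porwal and Rodríguez, 2024). One can instead treat each pair separately, with a flat prior on its common parameters (Bayarri and García-Donato, 2007). A model then receives different priors in different comparisons, so the Bayes factors need not correspond to any posterior distribution on the models.

This leaves a basic question open. *Can a single assignment of priors do as well, in every comparison, as a test designed for that comparison?* We show that it can, and that mixtures of $g$-priors are not enough.

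1. In two-way layouts with many levels and bounded replication, the inconsistency region returns when the interaction is tested. This happens for the hyper-$g/r$ prior, and for every mixture of $g$-priors that estimates $\sigma^2$ consistently and is consistent under the additive model (Theorem 1).
2. For any $J$ dominated models, there are priors whose Bayes factors match prescribed tests in all comparisons at once (Theorem 2). The bound holds at every parameter value and depends only on $J$.
3. For a fixed number of ANOVA models with unknown variance and an arbitrary design, all Bayes factors can be made consistent at prescribed separations whenever consistent pairwise tests exist (Theorems 4 and 5). For nested pairs the condition is necessary and sufficient.
4. When $\sigma^2$ is known, an explicit prior matches all the pairwise conventional Bayes factors, with a loss of $J$ in expectation (Theorem 3).

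The construction has several antecedents. For one fixed alternative and one composite null, the reverse information projection makes a likelihood ratio valid under every null distribution (Li, 1999; Grünwald et al., 2024; Larsson et al., 2025). In our problem each marginal is a numerator in some comparisons and a denominator in others, so the priors must be found jointly. We find them by maximizing a sum of Hellinger-type affinities. This extends a device used to build tests between convex sets (Birgé, 1984; Goldenshluger et al., 2015). Müller and Norets (2016) construct priors with a different pointwise frequentist property, namely coverage.

Section 2 reduces the problem by invariance. Section 3 establishes the limitation of $g$-priors and constructs the new priors. Section 4 proves consistency, and Section 5 discusses what remains open. The two longer proofs are in the appendices.

## 2 Model reparameterization

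We assume that $M_1,\dots,M_J$ are distinct, contain $\mathbf 1_n$, and lie in a common subspace of dimension at most $n-1$. This covers hierarchical ANOVA models with any number of factors, unequal cell sizes and empty cells, provided that some cell is replicated.

Let $N=n-1$, $H=\mathbf 1_n^\perp$ and $V_j=M_j\cap H$. Let $\mathbf P_j$ be the orthogonal projection onto $V_j$, and put $k_j=\dim V_j$. Model $M_j$ has $\nu_j=N-k_j$ residual degrees of freedom, and we denote its residual mean square by $s_j^2$. We write

$$\boldsymbol\mu=\alpha\mathbf 1_n+\sigma\boldsymbol\eta,\qquad \boldsymbol\eta\in V_j,$$

so no linear constraints are needed. The prior under $M_j$ is $d\alpha\,\sigma^{-1}d\sigma\,\pi_j(d\boldsymbol\eta)$, with $\pi_j$ proper.

The vector $\mathbf Z=(\mathbf Y-\bar Y\mathbf 1_n)/\sigma$ is normal on $H$ with mean $\boldsymbol\eta$ and identity covariance. Its direction $\mathbf U=\mathbf Z/\|\mathbf Z\|$ is observable and has density

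$$p_{\boldsymbol\eta}(\mathbf u)=\int_0^\infty t^{N-1}\phi(t\mathbf u-\boldsymbol\eta)\,dt$$

on the unit sphere, where $\phi$ is a standard normal density. Integrating out $\alpha$ and substituting $t=\|\mathbf Y-\bar Y\mathbf 1_n\|/\sigma$ shows that the marginal likelihood is a factor common to all models times

$$m_j(\mathbf U)=\int p_{\boldsymbol\eta}(\mathbf U)\,\pi_j(d\boldsymbol\eta). \tag{1}$$

The same substitution shows that the posterior law of $(\boldsymbol\eta,\mathbf Z)$ is its conditional law given $\mathbf U$ when $\boldsymbol\eta\sim\pi_j$. We call a statistic *invariant* if it is a function of $\mathbf U$.

The distance from the truth to $M_i$ is measured by the noncentrality

$$\lambda_i=\operatorname{dist}^2(\boldsymbol\mu,M_i)/\sigma^2 .$$

For $M_j\not\subseteq M_i$, define

$$d_{ij}=\dim(M_i+M_j)-\dim M_i,\qquad \nu_{ij}=n-\dim(M_i+M_j),\qquad \rho_{ij}=\sqrt{d_{ij}}+\frac{d_{ij}}{\sqrt{\nu_{ij}}}.$$

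Let $F_{ij}$ be the $F$-statistic for testing $M_i$ within $M_i+M_j$. Jensen's inequality gives

$$\mathbb E(\chi^2_d/d)^{-1/4}\le \mathbb E(\chi_1^2)^{-1/4}<2. \tag{2}$$

In particular, central $F$-statistics are bounded in probability uniformly in both degrees of freedom.

An *e-variable* for a model is a nonnegative statistic whose expectation is at most one under every distribution in that model (Vovk and Wang, 2021). A test of level $b$ divided by $b$ is an example. Averages of e-variables are e-variables.

## 3 Priors for several models

### 3.1 Mixtures of $g$-priors

A mixture of $g$-priors takes $\boldsymbol\eta\mid g\sim N(\mathbf 0,g\mathbf P_j)$, with a proper hyper-prior on $g$. The Zellner–Siow prior $\pi_j^{\rm ZS}$ has $g\sim n/\chi_1^2$. The hyper-$g/r$ prior gives $g/(g+n/k_j)$ a fixed beta distribution.

Consider a two-way layout with $a$ and $b$ levels and no empty cell. As in Wang (2017), $M_1$ is the null model, $M_4$ the additive model and $M_5$ the full model. The sizes of the main effects and of the interaction are

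$$\delta_1=\|\mathbf P_4\boldsymbol\eta\|^2/n,\qquad \delta_2=\|(\mathbf P_5-\mathbf P_4)\boldsymbol\eta\|^2/n .$$

**Theorem 1.** *Let $a,b\to\infty$ with $n/(ab)\to r\in(1,\infty)$, and let $\delta_1>0$ and $\delta_2\ge0$ be held fixed.*

(a) *Give $M_4$ and $M_5$ mixtures of $g$-priors, with hyper-priors that may depend on the model and the design. Suppose that, for all such $(\delta_1,\delta_2)$,*

- (i) *the posterior of $\sigma^2$ under each of the two models is consistent whenever that model holds;*
- (ii) *$\mathrm{BF}[M_5:M_4]\to0$ in probability whenever $\delta_2=0$.*

*Then $\mathrm{BF}[M_5:M_4]\to0$ in probability, exponentially fast, whenever*

$$(1+\delta_2)^r<1+r(\delta_1+\delta_2). \tag{3}$$

(b) *Under the hyper-$g/r$ prior, in probability,*

$$\frac2n\log\mathrm{BF}[M_5:M_4]\to\log(1+\delta_2)-\frac1r\log\{1+r(\delta_1+\delta_2)\}. \tag{4}$$

*Proof.* See Appendix A. □

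Every interaction, however large, satisfies (3) once the main effects are large enough. For example, take $r=6$, the replication in Wang's many-level simulation, and $\delta_1=1$. Then all interactions with $0<\delta_2\le0.46$ are missed, although the $F$-test detects them with power tending to one. By part (b), the hyper-$g/r$ prior fails on (3) and succeeds where the inequality is reversed. No hyper-prior satisfying (i) and (ii) can shrink this region.

### 3.2 The proposed priors

The next theorem uses neither normality nor linearity. Let $\{p_\theta:\theta\in\Theta_j\}$, $j=1,\dots,J$, be nonempty families of probability densities with respect to a $\sigma$-finite measure. The index sets are regarded as disjoint, but the families may overlap in any way. For a prior $\pi_j$ with countable support, put $m_j=\sum_\theta\pi_j(\theta)p_\theta$.

**Theorem 2.** *Let $E_i$ be an e-variable for the $i$th model, $i=1,\dots,J$, and let $0<\tau<1$. There are priors $\pi_1,\dots,\pi_J$ with countable support such that, for every $j$ and every $\theta\in\Theta_j$, we have $m_j>0$ almost surely under $p_\theta$ and*

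$$\mathbb E_\theta\Big(\sum_{i=1}^J E_i\,\frac{m_i}{m_j}\Big)^{\tau}\le\frac{2J}{1-\tau}. \tag{5}$$

*More generally, let $q>0$ satisfy $\int q\le1$, and let the measurable functions $L_\theta\ge0$ satisfy $\int L_\theta\,p_\theta\le1$ for every $\theta$. The priors can be chosen so that $\mathbb E_\theta(A/m_j)^\tau\le 2J/(1-\tau)$ for all $j$ and $\theta\in\Theta_j$, where*

$$A=q+\sum_{i=1}^JA_i,\qquad A_i=\sum_{\theta\in\Theta_i}\pi_i(\theta)L_\theta\,p_\theta .$$

*Proof.* The first statement follows from the second by taking $L_\theta=E_i$ on $\Theta_i$ and any positive density $q$.

The systems $\pi=(\pi_1,\dots,\pi_J)$ of countably supported priors form a complete metric space under $\operatorname{dist}(\pi,\pi')=\sum_j\|\pi_j-\pi_j'\|_1$. Define

$$\Psi(\pi)=\sum_{l=1}^J\Psi_l(\pi),\qquad \Psi_l(\pi)=\int A^\tau m_l^{1-\tau}. \tag{6}$$

Since $\int A\le J+1$, Hölder's inequality gives $\Psi_l\le(J+1)^\tau$. The maps $\pi\mapsto A$ and $\pi\mapsto m_l$ are Lipschitz into $L^1$, and

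$$|x^\tau y^{1-\tau}-\tilde x^\tau\tilde y^{1-\tau}|\le|x-\tilde x|^\tau y^{1-\tau}+\tilde x^\tau|y-\tilde y|^{1-\tau}.$$

A second use of Hölder's inequality therefore shows that $\Psi$ is continuous.

Ekeland's (1974) principle states that if a continuous function $\Psi$ on a complete metric space is bounded above, then for every $c>0$ some point $\pi$ satisfies

$$\Psi(\pi')\le\Psi(\pi)+c\operatorname{dist}(\pi,\pi')\quad\text{for all }\pi'. \tag{7}$$

Take such a point, with $2c=J+1-(J+1)^\tau$.

Fix $j$, $\theta\in\Theta_j$ and $t\in(0,1)$, and put $v=t/(1-t)$. Form $\pi'$ by multiplying $\pi_j$ by $1-t$ and adding mass $t$ at $\theta$. Then $\operatorname{dist}(\pi,\pi')\le2t$, and

$$m_j'=(1-t)(m_j+vp_\theta),\qquad A'\ge A-tA_j\ge(1-t)A .$$

Consequently,

$$\Psi_j(\pi')\ge(1-t)\int A^\tau(m_j+vp_\theta)^{1-\tau}.$$

Concavity and subadditivity of $x^\tau$ give

$$(A-tA_j)^\tau\ge(1-t)A^\tau+t(A-A_j)^\tau\ge A^\tau-tA_j^\tau .$$

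Hence, for $l\ne j$,

$$\Psi_l(\pi')\ge\Psi_l(\pi)-t\int A_j^\tau m_l^{1-\tau}\ge\Psi_l(\pi)-t .$$

Substituting these bounds in (7) and dividing by $t$, we obtain

$$\int A^\tau\,\frac{(m_j+vp_\theta)^{1-\tau}-m_j^{1-\tau}}{v}\le\Psi_j(\pi)+(J-1)+2c\le2J .$$

As $v\downarrow0$, the quotient increases to $(1-\tau)p_\theta m_j^{-\tau}$, which is infinite where $m_j=0<p_\theta$. Since $A>0$, monotone convergence gives both conclusions. □

Inequality (5) says that under any distribution in model $j$, simultaneously for all $i$,

$$\mathrm{BF}[M_j:M_i]\ge E_i/O_p(1).$$

The $O_p(1)$ term is uniform in the parameter, the sample size and the models. To use a separate test for each pair, let $E_i$ be the average of the corresponding e-variables.

**Remark 1.** The dependence on $J$ is sharp up to a logarithm. For $x>e$, take $\tau=1-1/\log x$. The sum in (5) then exceeds $x$ with probability at most $2eJ(\log x)/x$. Conversely, let model $i<J$ be the point mass at $i$, let model $J$ contain all these point masses, and take $E_i=1$. Whatever the priors, $m_J(i)\le1/(J-1)$ for some $i$. Under that member of model $J$, the sum is at least $J-1$ with probability one.

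### 3.3 An explicit prior when the variance is known

The functional (6) is concave, but we have no formula for the priors that it produces. When $\sigma^2$ is known, a direct construction is available. In this subsection $V_1=\{\mathbf 0\}$, the intercept has a flat prior, and the data reduce to $\mathbf Z$.

Choose proper hyper-priors $w_1,\dots,w_J$ on $(0,\infty)$. Independently for $t=1,2,\dots$, draw a model index $S_t$ uniformly, a scale $g_t\sim w_{S_t}$, and an independent standard normal vector $\boldsymbol\zeta_t$ in $H$. Put

$$\boldsymbol\xi=\sum_{t\ge1}\sqrt{g_t}\;\mathbf P_{S_1}\cdots\mathbf P_{S_{t-1}}(\mathbf I-\mathbf P_{S_t})\boldsymbol\zeta_t . \tag{8}$$

The sum stops when the null model is first drawn, after $J$ terms on average. Under $M_j$, we give $\boldsymbol\eta$ the law of $\mathbf P_j\boldsymbol\xi$.

If all the $g_t$ equal $g$, the conditional covariance of (8) telescopes to $g\mathbf I$, and we recover Zellner's prior. If the projections commute, as in balanced designs, we obtain a block $g$-prior with random blocks. The construction combines priors obtained by projection (see Consonni and Veronese, 2008) with a Markov chain that moves between models, in the spirit of Cano et al. (2008).

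Let $\mathbf P_{ij}$ be the projection onto $V_i+V_j$. The conventional Bayes factor for $M_i+M_j$ against $M_i$, with a flat prior on the common parameters, is

$$B_{ij}=\int(1+g)^{-d_{ij}/2}\exp\Big\{\frac{g\,\|(\mathbf P_{ij}-\mathbf P_i)\mathbf Z\|^2}{2(1+g)}\Big\}\,w_i(dg).$$

**Theorem 3.** *Let $\sigma^2$ be known, and use the priors defined by (8).*

(a) *If $M_i\subsetneq M_j$, then $\mathrm{BF}[M_j:M_i]\ge B_{ij}/J$ for every data set, and $\mathrm{BF}[M_j:M_i]$ has expectation one at every point of $M_i$.*

(b) *If $M_j\not\subseteq M_i$, then $\mathbb E\{B_{ij}\,\mathrm{BF}[M_i:M_j]\}\le J$ at every point of $M_j$.*

*Proof.* For a subspace $V\subseteq H$, let $m_V$ be the density of $\mathbf Z$ when $\boldsymbol\eta=\mathbf P_V\boldsymbol\xi$. Write $\mathbf z=\mathbf x+\mathbf w$ with $\mathbf x\in V$ and $\mathbf w\perp V$. Then $m_V(\mathbf z)=f_V(\mathbf x)\phi(\mathbf w)$ for a positive density $f_V$. If $V\subseteq V'$, then $f_V$ is also the marginal density of $\mathbf x$ under $m_{V'}$. Thus, for every $\boldsymbol\eta\in V$,

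$$\mathbb E_{\boldsymbol\eta}\frac{m_{V'}}{m_V}=\iint\frac{\phi(\mathbf x-\boldsymbol\eta)}{f_V(\mathbf x)}\,m_{V'}(\mathbf x+\mathbf w)\,d\mathbf w\,d\mathbf x=1. \tag{9}$$

By (8), $\boldsymbol\xi=\mathbf P_{S_1}\boldsymbol\xi'+\sqrt{g_1}(\mathbf I-\mathbf P_{S_1})\boldsymbol\zeta_1$, where $\boldsymbol\xi'$ has the law of $\boldsymbol\xi$ and is independent of $(S_1,g_1,\boldsymbol\zeta_1)$. On the event $S_1=i$, which has probability $1/J$,

$$\mathbf P_{ij}\boldsymbol\xi=\mathbf P_i\boldsymbol\xi'+\sqrt{g_1}(\mathbf P_{ij}-\mathbf P_i)\boldsymbol\zeta_1 .$$

The corresponding density of $\mathbf Z$ is $m_{V_i}B_{ij}$. Therefore

$$m_{V_i+V_j}\ge m_{V_i}B_{ij}/J. \tag{10}$$

Part (a) is (9) and (10) with $V_i+V_j=V_j$. For part (b), divide (10) by $m_{V_j}$ and apply (9) with $V=V_j$. □

## 4 Bayes factor consistency

We return to unknown $\sigma^2$.

### 4.1 Finite-sample bounds

Theorem 2 controls the evidence for a false model. Consistency also requires a true model to defeat the models that contain it. We achieve this by mixing with the Zellner–Siow prior, using weights that depend on the position of the model in the hierarchy.

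Let $h_j\in\{1,\dots,J\}$ be the number of models contained in $M_j$, including $M_j$ itself. Given proper priors $\pi_j^*$ and $0<\epsilon<1$, put

$$\pi_j=(1-\epsilon^{h_j})\,\pi_j^{\rm ZS}+\epsilon^{h_j}\pi_j^* . \tag{11}$$

**Theorem 4.** *Let $E_i$ be an invariant e-variable for $M_i$, $i=1,\dots,J$. There are priors $\pi_j^*$ and statistics $D_j$, with $\mathbb E\,D_j^{1/2}\le10J^2$ at every point of $M_j$, such that the following hold almost surely under the priors (11), for every $\epsilon$.*

(a) *$E_i\,\mathrm{BF}[M_i:M_j]\le\epsilon^{-J}D_j$ for all $i$ and $j$.*

(b) *If $M_j\subsetneq M_i$, then $\mathrm{BF}[M_i:M_j]\le D_j\{\epsilon+\epsilon^{-J}(F_{ji}/n)^{1/4}\}$.*

(c) *The posterior mean of $\nu_j(s_j^2/\sigma^2-1)^2$ under $M_j$ is at most $\epsilon^{-J}D_j$.*

*Proof.* Let $m_i^0$ and $m_i^*$ be the marginals (1) under $\pi_i^{\rm ZS}$ and $\pi_i^*$. For $\boldsymbol\eta\in V_i$, put

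$$K_i(\boldsymbol\eta,\mathbf u)=\mathbb E_{\boldsymbol\eta}\Big[\frac{(\|(\mathbf I-\mathbf P_i)\mathbf Z\|^2-\nu_i)^2}{2\nu_i}\,\Big|\,\mathbf U=\mathbf u\Big].$$

Since $\|(\mathbf I-\mathbf P_i)\mathbf Z\|^2\sim\chi^2_{\nu_i}$, we have $\int K_i\,p_{\boldsymbol\eta}=1$.

Suppose that $M_j\subsetneq M_i$ and that the data are drawn from $m_i^0$. Then $F_{ji}$ is $1+g$ times an independent central $F$ variable, with $g\sim n/\chi^2_1$. By (2) and $\mathbb E(\chi_d^2/d)^{1/4}\le1$,

$$\int(n/F_{ji})^{1/4}m_i^0\le2 .$$

Hence the positive function

$$q=\frac1{3J}\sum_{i=1}^J\Big\{E_im_i^0+\int K_i\,p_{\boldsymbol\eta}\,d\pi_i^{\rm ZS}+\frac1{2J}\sum_{j:\,M_j\subsetneq M_i}(n/F_{ji})^{1/4}m_i^0\Big\}$$

has integral at most one. Apply Theorem 2 to the densities $p_{\boldsymbol\eta}$, with this $q$, with $\tau=1/2$, and with $L_{\boldsymbol\eta}=(1+E_i+K_i)/3$ in model $i$. Call the resulting priors $\pi_j^*$, and set $D_j=6J^2A/m_j^*$. Then $\mathbb E\,D_j^{1/2}\le\sqrt6\,J\cdot4J\le10J^2$.

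The definition of $A$ shows that $E_im_i$ and $\int K_i\,p_{\boldsymbol\eta}\,d\pi_i$ are both at most $3JA$. Also $m_j\ge\epsilon^{h_j}m_j^*\ge\epsilon^Jm_j^*$. This proves (a). It also proves (c), because by Section 2 the posterior mean in question equals $2\int K_j\,p_{\boldsymbol\eta}\,d\pi_j/m_j$.

For (b), the definition of $A$ gives $m_i^*\le3A$ and $m_i^0\le6J^2(F_{ji}/n)^{1/4}A$. Since $h_i\ge h_j+1$,

$$\frac{m_i}{m_j}\le\frac{m_i^0+\epsilon^{h_i}m_i^*}{\epsilon^{h_j}m_j^*}\le D_j\{\epsilon^{-J}(F_{ji}/n)^{1/4}+\epsilon\}.\qquad\square$$

**Remark 2.** Wang's Bayes factor, applied to the residuals from $M_i$, compares $M_i+M_j$ with $M_i$. It is a likelihood ratio for the direction of those residuals, which is uniform under $M_i$. It is therefore an invariant e-variable for $M_i$. Averaging over $j$ and applying part (a) gives one system of priors whose Bayes factors for the true model match all these pairwise Bayes factors, up to a factor $\epsilon^{-J}O_p(1)$. The bound does not involve the effects that the two models share.

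### 4.2 Consistency for all pairs of models

Fix $J$ and consider any sequence of designs with a fixed pattern of inclusions among the models. For each pair with $M_j\not\subseteq M_i$, let $t_{ij}=t_{ij}(n)>0$ be a prescribed separation.

We call a sequence of priors *consistent at the separations* $(t_{ij})$ if, for all $i\ne j$, $\mathrm{BF}[M_j:M_i]\to\infty$ in probability, uniformly over

- all points of $M_j$, when $M_j\subsetneq M_i$;
- all points of $M_j$ with $\lambda_i\ge t_{ij}$, when $M_j\not\subseteq M_i$.

We call a pair with $M_j\not\subseteq M_i$ *testable* if there are invariant tests of $M_i$ against $\{\boldsymbol\mu\in M_j:\lambda_i\ge t_{ij}\}$ whose maximal errors of both kinds tend to zero. By the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5), requiring invariance loses nothing.

**Theorem 5.**

(a) *If every pair with $M_j\not\subseteq M_i$ is testable, then some priors of the form (11), with $\epsilon\to0$, are consistent at the separations $(t_{ij})$. Given any $\omega_n\to\infty$, they can be chosen so that, under $M_j$, the posterior probability of $|s_j^2/\sigma^2-1|>(\omega_n/\nu_j)^{1/2}$ tends to zero in probability, uniformly on $M_j$.*

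(b) *A pair is testable if $t_{ij}/\rho_{ij}\to\infty$.*

(c) *If $M_i\subsetneq M_j$ and $t_{ij}/\rho_{ij}\not\to\infty$, then no priors are consistent at the separations $(t_{ij})$.*

*Proof.* See Appendix B. □

Parts (b) and (c) rest on the classical detection boundary for a mean vector (see Baraud, 2002, for known variance). The new point is part (a): one system of priors reaches the boundaries of all the pairs together.

Suppose that the common subspace has dimension at most $cn$ for some $c<1$, as in both scenarios of Wang (2017). Then $\rho_{ij}=O(\sqrt n)$. Taking $t_{ij}=\omega_n\sqrt n$ with $\omega_n=o(\sqrt n)$ removes the inconsistency region from every comparison, whatever the design, and the posterior of $\sigma^2$ is consistent. Table 1 summarizes the interaction test.

| Prior | $M_5$ is preferred to $M_4$ when |
|---|---|
| Beta-prime (Maruyama, 2012; balanced design) | $(1+\delta_2)^r>r(1+\delta_1+\delta_2)$ |
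| Hyper-$g/r$ (Theorem 1) | $(1+\delta_2)^r>1+r(\delta_1+\delta_2)$ |
| Proposed (Theorem 5) | $\delta_2\ge\omega_n/\sqrt n$, for every $\delta_1$ |

Table 1: Consistency regions for the interaction in the setting of Theorem 1. The sequence $\omega_n$ is prescribed and may diverge arbitrarily slowly.

## 5 Concluding remarks

For a fixed number of normal linear models, requiring one prior per model costs nothing in consistency: any separations that pairwise tests can handle are handled by a single system of Bayes factors. The inconsistency regions in the literature come from the form of the priors. Theorem 2 needs only domination, so it also applies to non-normal errors, unequal variances and generalized linear models.

The results have limits. For unknown variance, the priors depend on the design and on the chosen tests, and we give neither a closed form nor an algorithm for them. They are within $\epsilon$ of the Zellner–Siow prior in total variation, but the small component can dominate the marginal likelihood, so the two sets of Bayes factors can differ greatly. Theorem 5 keeps $J$ fixed, and its necessity statement covers only nested pairs. We report no simulations. The most useful next step would be an explicit counterpart of (8) for unknown variance.

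## Appendix A: Proof of Theorem 1

Put $\kappa_4=0$, $\kappa_5=\kappa=1/r$ and $\delta=\delta_1+\delta_2$, so that $k_j/N\to\kappa_j$. For $j=4,5$, let $W_j$ be the residual sum of squares and let $x_j=\|\mathbf P_j\mathbf Y\|^2/W_j$. With hyper-prior $w_j$, the usual $g$-prior formula can be written as

$$\frac2N\log\mathrm{BF}[M_j:M_1]=\log(1+x_j)+\psi_j(x_j), \tag{12}$$

where

$$\psi_j(x)=\frac2N\log\int(1+g)^{-k_j/2}\Big(1+\frac x{1+g}\Big)^{-N/2}w_j(dg).$$

The function $\psi_j$ is deterministic. It is convex because the integrand is log-convex in $x$. Moreover, $-\psi_j'(x)$ is the posterior mean of $(1+g+x)^{-1}$, so $|\psi_j'|\le1$. The law of large numbers gives, in probability,

$$x_4\to\frac{\delta_1}{1+\delta_2},\qquad x_5\to\frac{\kappa+\delta}{1-\kappa}. \tag{13}$$

**Part (a).** Under the posterior in $M_j$,

$$\frac{W_j}{N\sigma^2}=\frac{\chi_N^2}{N}\Big(1-\frac{x_j}{1+g+x_j}\Big),$$

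with $\chi^2_N$ independent of $g$. If $M_j$ holds with variance $\sigma_0^2$, then $W_j/(N\sigma_0^2)\to1-\kappa_j$. Assumption (i) therefore forces the posterior of the bounded variable $x_j/(1+g+x_j)$ to concentrate at $\kappa_j$. Hence

$$x_j\psi_j'(x_j)\to-\kappa_j\quad\text{in probability}.$$

As the true parameters vary within $M_j$, the limits (13) fill the intervals $I_4=(0,\infty)$ and $I_5=(\kappa/(1-\kappa),\infty)$. Fix $x\in I_j$. Choose two parameter values whose limits lie on either side of $x$, and let these limits approach $x$. Monotonicity of $\psi_j'$ then gives $\psi_j'(x)\to-\kappa_j/x$. By bounded convergence, there are constants $c_{j,n}$ such that

$$\psi_j(x)=c_{j,n}-\kappa_j\log x+o(1)$$

locally uniformly on $I_j$.

Combining this with (12) and (13), we obtain a deterministic sequence $c_n$, free of $(\delta_1,\delta_2)$, such that

$$\frac2N\log\mathrm{BF}[M_5:M_4]=c_n+\log(1+\delta_2)-\kappa\log(1+r\delta)+o_p(1). \tag{14}$$

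Assumption (ii) gives $\limsup c_n\le\kappa\log(1+r\delta_1)$ for every $\delta_1>0$. Hence $\limsup c_n\le0$. Under (3), the right side of (14) is therefore below a negative constant with probability tending to one.

**Part (b).** Since $|\psi_j'|\le1$, it suffices to evaluate $\psi_j$ at the limits (13).

For $M_4$, let $r_4=n/k_4\to\infty$. The interval $[r_4,2r_4]$ has a fixed positive prior probability, so

$$0\ge\psi_4(x)\ge-\frac{k_4}N\log(1+2r_4)-\log\Big(1+\frac x{1+r_4}\Big)-O(1/N)\to0 .$$

For $M_5$, the hyper-prior density converges locally uniformly to a positive continuous density on $(0,\infty)$. Bound the integral above by the maximum of the integrand, and below by its restriction to a small neighborhood of the maximizer. At $x=(\kappa+\delta)/(1-\kappa)$, this gives

$$\psi_5(x)\to\max_{g\ge0}\Big\{-\kappa\log(1+g)-\log\Big(1+\frac x{1+g}\Big)\Big\}=\log(1-\kappa)-\kappa\log(1+r\delta),$$

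with the maximum at $g=r\delta$. Substitution in (12) yields (4). □

## Appendix B: Proof of Theorem 5

**Part (a).** Let $\varphi_{ij}$ be the given tests. Replacing $\varphi_{ij}$ by the indicator of $\{\varphi_{ij}>1/2\}$ at most doubles its errors, so we may take the tests to be nonrandomized. Let $b_n\to0$ be a positive bound on all their errors. Apply Theorem 4 with

$$E_i=\frac1{Jb_n}\sum_{j:\,M_j\not\subseteq M_i}\varphi_{ij},\qquad \epsilon^{-J}=\min(b_n^{-1},\omega_n,n)^{1/8}.$$

Then $\epsilon\to0$, and $D_j=O_p(1)$ uniformly on $M_j$.

If $M_j\not\subseteq M_i$ and $\lambda_i\ge t_{ij}$, then $\varphi_{ij}=1$ with probability at least $1-b_n$. On that event, Theorem 4(a) gives $\mathrm{BF}[M_i:M_j]\le Jb_n^{7/8}D_j$, which tends to zero.

If $M_j\subsetneq M_i$, then $F_{ji}$ is central under $M_j$, and hence uniformly $O_p(1)$. Theorem 4(b) gives $\mathrm{BF}[M_i:M_j]=O_p(\epsilon+n^{-1/8})$.

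Finally, Theorem 4(c) and Markov's inequality bound the stated posterior probability by $\omega_n^{-7/8}D_j$.

**Part (b).** Write $d,\nu,\rho,t$ for $d_{ij},\nu_{ij},\rho_{ij},t_{ij}$. For $\boldsymbol\mu\in M_i+M_j$,

$$T=d(F_{ij}-1)=\frac{X-dW/\nu}{W/\nu},$$

where $X\sim\chi^2_d(\lambda_i)$ and $W\sim\chi^2_\nu$ are independent. The numerator has mean $\lambda_i$ and variance at most $2\rho^2+4\lambda_i$. By (2) and Markov's inequality, the denominator and its reciprocal are uniformly $O_p(1)$.

Reject $M_i$ when $T>\sqrt{t\rho}$. Under $M_i$ we have $T=O_p(\rho)$, so the level tends to zero. If $\lambda_i\ge t$, Chebyshev's inequality shows that the numerator is at least $t/2$ with probability tending uniformly to one. Since $t/\sqrt{t\rho}\to\infty$, the power tends uniformly to one.

**Part (c).** Pass to a subsequence along which $t\le C\rho$, and put $g=t/d$. Then $g\le2C/\sqrt{\min(d,\nu)}$. Let $\tilde{\mathbf P}_l$ denote the projection onto $M_l$, and consider

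$$Q=N(\mathbf 0,\mathbf I+g\tilde{\mathbf P}_j),\qquad R_1=N(\mathbf 0,\mathbf I+g\tilde{\mathbf P}_i),\qquad R_2=N(\mathbf 0,(1+g)\mathbf I).$$

Both $R_1$ and $R_2$ are mixtures of distributions in $M_i$. Their Kullback–Leibler divergences from $Q$ satisfy

$$\mathrm{KL}(Q\|R_1)=\frac d2\{g-\log(1+g)\}\le\frac{dg^2}4,$$

$$\mathrm{KL}(Q\|R_2)=\frac\nu2\Big\{\log(1+g)-\frac g{1+g}\Big\}\le\frac{\nu g^2}4 .$$

Thus one of the two, call it $R$, has $\mathrm{KL}(Q\|R)\le C^2$.

Suppose that consistent priors exist, and let $G=\{\mathrm{BF}[M_j:M_i]>1\}$. Consistency under $M_i$ gives $R(G)\to0$. The inequality

$$Q(G)\log\{1/R(G)\}\le\mathrm{KL}(Q\|R)+\log2$$

then gives $Q(G)\to0$.

On the other hand, $Q$ is the mixture over $M_j$ with $\sigma=1$ and $\boldsymbol\mu\sim N(\mathbf 0,g\tilde{\mathbf P}_j)$. Under this mixing law $\lambda_i\sim g\chi_d^2$, so $\lambda_i\ge t$ with probability $\Pr(\chi^2_d\ge d)$. This probability is bounded away from zero uniformly in $d$. Consistency under $M_j$ therefore gives $\liminf Q(G)>0$, a contradiction. □
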